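# The Essential Statistics of Langevin Dynamics at High Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter estimation method of Harlim, Li and Zhang fits a model to the derivatives $M_j$ of a linear response function at $t=0$. We determine the behavior of these statistics as $j\to\infty$ for the velocity response of one-dimensional Langevin dynamics, at every friction and temperature. The potential is either a confining polynomial of degree at least four or the Morse potential with a quadratic retaining term. The result is an asymptotic formula with relative error $o(1)$, in which friction produces a slowly rotating phase. For these potentials it shows that the Taylor series of the response has radius of convergence zero, so no rational approximation is exact. It also gives global consistency of the method for confining polynomial potentials. A finite number of statistics, depending only on a bound for the degree, determines the temperature, the friction, and the potential up to translation, reflection and an additive constant. No genericity assumption is needed.

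## 1 Introduction

Equilibrium statistics often leave some parameters of a stochastic model undetermined. Harlim, Li and Zhang [1] proposed to recover them from a linear response function $k(t)$. They represent $k$ by *essential statistics*, in the first place the derivatives $M_j=k^{(j)}(0)$. The first $2m$ derivatives define a rational approximation $g_m$, and they supply the equations from which the parameters are estimated. A numerical scheme was developed in [2].

For a Langevin particle in a Morse potential, the statistics up to $M_5$ are computed in [1], and the resulting approximations are accurate only at short times. This raises a question about the rest of the sequence. How does $M_j$ behave for large $j$, and what does it reveal about the model?

Moment and memory function expansions for anharmonic oscillators have a long history [3,4], and moment growth in conservative systems is a theme of the recursion method [5]. Landau and Teller [6] recognized that, without friction, high frequencies are controlled by rare energetic collisions. In complex time, these collisions have singularities close to the real axis. Corrections due to an attractive well are known in collision theory [7]. Frisch and Morf [8] used complex singularities to study a nonlinear Langevin equation with band-limited forcing. The closest recent work is that of Beneke and Sanfilippo [9], who estimate the leading growth of the Taylor coefficients of a correlation function in the overdamped quartic model and find a divergent series.

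In conservative and overdamped equilibrium models, the derivatives are, up to sign, moments of a positive measure. This structure is lost when inertia and friction are both present. The $M_j$ then oscillate, and even a lower bound on their size requires control of cancellations. Moreover, paths driven by white noise cannot be continued to complex time. We are not aware of an earlier large-order result in this setting.

Our approach keeps the Brownian path on a real interval and makes the *duration* of the motion complex. We prove that the blow-up duration is a holomorphic functional of the path. Singularity analysis [10] and a saddle point argument on Wiener space, in the spirit of [11,12], then give the asymptotics. For the Morse example of [1], the even statistics are of size $(n!)^3$ up to exponential factors and oscillation, where $j=2n$. The exponential factor contains the range of the potential, and the next correction contains its depth and the friction.

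Section 2 reviews the essential statistics. Section 3 states and proves the asymptotic formula. Section 4 applies it to the estimation of polynomial and Morse potentials, and Section 5 discusses what remains open. Two appendices contain explicit computations.

## 2 A brief review of the essential statistics

Write $T>0$ for $k_BT$, let $\gamma\ge0$, and consider
$$dx=v\,dt,\qquad dv=-(U'(x)+\gamma v)\,dt+\sqrt{2\gamma T}\,dB_t, \tag{1}$$
started from $p_{eq}\propto e^{-(v^2/2+U)/T}$. The response of the mean velocity to a constant force is $k(t)=\mathbb E[v(t)v(0)]/T$. It is unchanged if $U(x)$ is replaced by $U(\pm x+c)+c'$. We call such potentials *equivalent*.

We treat two classes of potentials.

**(P)** Polynomials of even degree $d\ge4$ with positive leading coefficient. Passing to an equivalent potential, we write
$$U(x)=a_0x^d+\sum_{j=2}^{d-1}a_jx^{d-j},$$
where the first nonzero $a_j$ with odd $j$, if there is one, is negative.

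**(M)** The Morse potentials
$$U(x)=\epsilon\big(e^{-2a(x-x_0)}-2e^{-a(x-x_0)}+ra^2(x-x_0)^2\big),\qquad \epsilon,a,r>0.$$
The example in [1] has $r=0.01$.

The generator is $L=v\partial_x-(U'+\gamma v)\partial_v+\gamma T\partial_v^2$. Each $L^jv$ is a polynomial in $v$ and $x$, and also in $e^{-ax}$ in case (M). Such functions have all moments under $p_{eq}$, so Itô's formula shows that $k\in C^\infty[0,\infty)$ and $M_j=\mathbb E[vL^jv]/T$. In particular $M_0=1$ and $M_1=-\gamma$.

The adjoint of $L$ in $L^2(p_{eq})$ is its conjugate by $v\mapsto-v$. Hence
$$M_{n+m}=-T^{-1}\,\mathbb E\big[(L^nv)(x,-v)\,(L^mv)(x,v)\big].\tag{2}$$

For a second model of the form (1), marked by tildes, the fitting equations of [1] are
$$(\tilde T/T)\,\tilde M_j=M_j,\qquad j=0,\dots,2m-1.\tag{3}$$
The first two give $\tilde T=T$ and $\tilde\gamma=\gamma$. The approximation $g_m$ of [1] is the inverse Laplace transform of a proper rational function, so it is entire in $t$.

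## 3 The high-order problem

### 3.1 Scaling and the main result

The statistics of order $2n$ come from energies of order $nT$. We use the following notation.

| | $V_0(y)$ | $\nu$ | $\alpha$ | $A_0$ | $\ell_n$ |
|---|---|---|---|---|---|
| (P) | $y^d/2$ | $1/2-1/d$ | $2/(d-2)$ | $\alpha^{\alpha+1}$ | $(nT/2a_0)^{1/d}$ |
| (M) | $e^{2y}/2$ | $1/2$ | $0$ | $1$ | $1/a$ |

In case (P), put $x=\ell_ny$ and $v=\sqrt{nT}\,w$. In case (M), put $-a(x-x_0)=y+\Lambda_n$ and $v=-\sqrt{nT}\,w$, where $\Lambda_n=\frac12\log(nT/2\epsilon)$. Then
$$V:=\frac{U}{nT}=V_0+\sum_jb_j\psi_j .$$
In case (P), $\psi_j=y^{d-j}$ and $b_j=a_j\ell_n^{-j}/(2a_0)$. In case (M), $(\psi_1,\dots,\psi_4)=(e^y,y^2,y,1)$ and
$$b_1=-\sqrt{\frac{2\epsilon}{nT}},\qquad b_2y^2+b_3y+b_4=\frac{r\epsilon}{nT}(y+\Lambda_n)^2.$$

With $\Omega_n=\sqrt{nT}/\ell_n$ and $g=\gamma/\Omega_n$, we have
$$L=\Omega_n\mathcal L,\qquad \mathcal L=w\partial_y-(V'+gw)\partial_w+\frac gn\,\partial_w^2 .$$
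Both $b=b(n)$ and $g=g(n)$ tend to zero. Let $y_*$ be the largest real solution of $V_0(y_*)=2\nu$, and define
$$\tau=\int_{y_*}^\infty\frac{dy}{\sqrt{2V_0(y)-4\nu}},\qquad Z=\int_{\mathbb R} e^{-U/T}dx,$$
$$N_n=\frac{2\sqrt{2\pi\nu}\,A_0^2}{Z\,\Gamma(\alpha+1)^2\,\tau^{2\alpha+1}}\;\ell_n\,n^{2\alpha+1/2}\,(n!)^2\Big(\frac{\Omega_n}{\tau}\Big)^{2n}e^{-2\nu n}.$$
Since the statistics oscillate, we combine them in pairs:
$$\mathcal M_n=M_{2n}+\frac{i\tau}{(n+1)\Omega_n}\,M_{2n+1}.$$

**Theorem 1.** *There is a function $\varphi(b,g)$, holomorphic near the origin and depending only on $d$ in case (P) and on no parameter in case (M), with the following property. For every $U$ in class (P) or (M), every $T>0$ and every $\gamma\ge0$,*
$$\mathcal M_n=(-1)^n\,\mathfrak m\,N_n\,e^{\,n\varphi(b(n),g(n))}\,(1+o(1)),\qquad n\to\infty.\tag{4}$$
*Here $\mathfrak m=2$ if $U$ is an even polynomial and $\mathfrak m=1$ otherwise. The value $\varphi(b,0)$ is real for real $b$, and*
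$$\varphi(b,g)=-\sum_j\kappa_jb_j-i\kappa_0g+O(|b|^2+|g|^2),\tag{5}$$
*with $\kappa_0>0$. In case (P), $\kappa_j>0$ for all $2\le j\le d-1$.*

In case (P), the exponent $n\varphi$ is therefore a polynomial of degree less than $d$ in $n^{1/d}$, plus $o(1)$. The constants $\kappa_j$ are computed in Appendix B.

The proof occupies the rest of this section. It starts from two facts about the motion with $b=g=0$, which are verified in Appendix A. Put $\sigma=2\alpha+2$ and $\tau_E=(2\nu/E)^\nu\tau$.

**Lemma 1.** *(i) A real solution of $\dot y=w$, $\dot w=-V_0'(y)$ with energy $E=w^2/2+V_0>0$ is holomorphic at every point of the strip $|\operatorname{Im}t|\le\tau_E$, except at the points $t_0\pm i\tau_E$ where $t_0$ is a real zero of $w$.*

*(ii) For some $c_0>0$, there is a locally biholomorphic map $(u,K)\mapsto(Y,\Pi)$ on*
$$\mathcal C=\{0<|u|<1,\ |\arg u|<\pi,\ |Ku^\sigma|<c_0\}$$
*which carries $\dot u=-1$, $\dot K=0$ to $\dot Y=\Pi$, $\dot\Pi=V_0'(Y)$. It satisfies $K=\Pi^2-2V_0(Y)$ and*
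$$\Pi=A_0u^{-\alpha-1}\big(1+O(Ku^\sigma)\big),\quad V_0'(Y)=O(|u|^{-\alpha-2}),\quad u_Y=O(|u|^{\alpha+1}),\quad u_\Pi=O(|u|^{\alpha+2}).$$
*Also $Y=O(|u|^{-\alpha})$ in case (P), and $|Y|+|e^Y|=O(|u|^{-1})$ in case (M). If the solution in (i) has a maximum of $y$ at $t_0$, then near $t_0+i\tau_E$ the pair $(y,iw)$ is the image of $u=\tau_E+i(t-t_0)$, $K=-2E$.*

### 3.2 The statistics as Taylor coefficients of a random orbit

From now on $m\in\{n,n+1\}$. Set $F_m=\mathcal L^mw/m!$ and $H=w^2/2+V$. Equation (2) becomes
$$M_{n+m}=-\frac{n^{3/2}\ell_n}{\sqrt{2\pi}\,Z}\,n!\,m!\,\Omega_n^{n+m}I_m,\qquad I_m=\int_{\mathbb R^2} F_n(y,-w)F_m(y,w)\,e^{-nH}\,dy\,dw.\tag{6}$$

For a continuous path $\beta$ on $[0,1]$ with $\beta(0)=0$, and a complex number $t=\zeta^2$, consider
$$Y(s)=y+t\int_0^sW,\qquad W(s)=w-t\int_0^s\big(V'(Y)+gW\big)+\zeta\beta(s),\qquad 0\le s\le1.\tag{7}$$
The set of complex $\zeta$ and data $(y,w,b,g,\beta)$ for which the solution exists is open, and the solution is holomorphic on it. Let $f_m$ be the coefficient of $\zeta^{2m}$ in $W(1)$.

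We call a quantity *negligible* if it is $O(e^{-Jn})$ for every $J$.

**Lemma 2.** *Let $\beta=\sqrt{2g/n}\,B$ and let $(y,w)$ be real. Then $F_m=\mathbb Ef_m$, and for large $n$,*
$$|F_m|\le C^n(1+H)^{(m+1)/2}.$$
*For any fixed $\delta_1>0$ and $H_1$, the difference $F_m-\mathbb E[f_m;\|\beta\|_\infty<\delta_1]$ is negligible, uniformly on $\{H\le H_1\}$.*

*Proof.* For large $n$ we have $H\ge-1/2$ and
$$w^2+\sup_{|z|\le1}|V'(y+z)|\le C(1+H).$$
Put $N=(1+H)^{1/2}+\|\beta\|_\infty$. For $|t|\le c/N$, a continuity argument in (7) gives $|Y-y|\le1$ and $|W|\le CN$. Cauchy's inequality yields $|f_m|\le(CN)^{m+1}$, and similar bounds hold for all Taylor coefficients at all $s$.

We may therefore apply Itô's formula coefficient by coefficient. For a polynomial $\phi$ in $y,w$ (and $e^y$ in case (M)), it gives the identity of formal series
$$\mathbb E\,\phi(Y(s),W(s))=\phi(y,w)+t\int_0^s\mathbb E\,(\mathcal L\phi)(Y,W).$$
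Iterating from $\phi=w$ proves $F_m=\mathbb Ef_m$.

Finally, $\mathbb E(1+\|\beta\|_\infty)^{2m+2}\le C^n$ and $\mathbb P(\|\beta\|_\infty\ge\delta_1)\le2e^{-n\delta_1^2/4g}$. Since $g\to0$, the Cauchy–Schwarz inequality gives the remaining claims. ∎

### 3.3 Blow-up at a complex duration

Let $q=(y,w,b,g,\beta)$ now be complex, with the maximum norm. Put $q_*=(y_*,0,0,0,0)$ and $\delta=\|q-q_*\|$. For $\operatorname{Im}t\ge0$ we take $\zeta$ in the first quadrant. At $q_*$, the solution with $t=i\tau$ blows up at $s=1$. The next lemma shows that this singularity persists, although $\beta$ is merely continuous.

**Lemma 3.** *Fix a small $\rho>0$, and let $\Sigma=\{0<|z|<2\rho,\ |\arg z|<3\pi/4\}$. For $z\in\Sigma$ and $q$ near $q_*$, there is a holomorphic function $\Theta(z,q)$ with*
$$|\Theta-\tau+z|+|\partial_z\Theta+1|\le C\delta\tag{8}$$
*such that (7), with $t=i\Theta(z,q)$, has a solution on $[0,1]$. This solution satisfies $|W(1)|\le C|z|^{-\alpha-1}$.*

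*Proof.* Put $t=i\theta$, $\eta=i\zeta\beta$ and $\Pi=iW-\eta$. Then (7) reads
$$Y'=\theta\Pi+\theta\eta,\qquad \Pi'=\theta V_0'(Y)+\theta\big[(V-V_0)'(Y)-ig(\Pi+\eta)\big].\tag{9}$$
Let $p=\alpha$ in case (P) and $p=1$ in case (M), so that $0<p\le1$. On $\mathcal C$, the bracket in (9) is $O(\delta|u|^{p-\alpha-2})$. By Lemma 1(ii), in the coordinates $(u,K)$ the system becomes
$$u'=-\theta+R_1,\quad K'=R_2,\qquad |R_1|\le C\delta|u|^{p},\quad |R_2|\le C\delta|u|^{p-\sigma-1}.\tag{10}$$
The functions $R_1,R_2$ are continuous in $s$ and holomorphic in $(u,K,\theta,q)$.

Fix $s_0<1$ close to $1$, and take $\rho$ small compared with $1-s_0$. For $|\theta-\tau|\le4\rho$, the unperturbed solution is regular on $[0,s_0]$. The perturbed solution therefore reaches the chart at $s_0$, with
$$u(s_0)=\tau-s_0\theta+r_1(\theta,q),\qquad K(s_0)=-4\nu+r_2(\theta,q),$$
where $r_1,r_2$ are holomorphic and $O(\delta)$.

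We prescribe $u(1)=z$ and treat $\theta$ as an unknown. On $[s_0,1]$ write
$$\theta=\tau-z+\vartheta,\qquad u(s)=sz+(1-s)\tau+\xi(s),\qquad K(s)=-4\nu+\chi(s).$$
Equation (10) and the conditions at both ends hold if $(\vartheta,\xi,\chi)$ is a fixed point of the map
$$\hat\vartheta=r_1+\int_{s_0}^1R_1,\qquad \hat\xi(s)=(1-s)\hat\vartheta-\int_s^1R_1,\qquad \hat\chi(s)=r_2+\int_{s_0}^sR_2.\tag{11}$$

Put $\lambda(s)=|z|+1-s$ and use the norm
$$\max\{|\vartheta|,\ \sup|\xi|/\lambda,\ \sup\lambda^\sigma|\chi|\}.$$
Since $|\arg z|<3\pi/4$, we have $|sz+(1-s)\tau|\asymp\lambda$. On a small ball, whose radius is independent of $z$, it follows that $|u|\asymp\lambda$, $|u|<1/2$, $|\arg u|<7\pi/8$ and $|Ku^\sigma|<c_0/2$.

By (10), the map (11) is holomorphic on this ball and has norm $O(\delta)$. Cauchy's estimate gives it Lipschitz constant $O(\delta)$ on the ball of half the radius. For small $\delta$, its iterates starting at zero converge to a fixed point of norm $O(\delta)$, which is holomorphic in $(z,q)$. Define $\Theta=\tau-z+\vartheta$. The bound on $W(1)$ follows from Lemma 1(ii).

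It remains to estimate the derivative in $z$, which we denote by a dot. Let
$$\mathsf N=|\dot\vartheta|+\sup|\dot\xi|+\sup\lambda^{\sigma+1}|\dot\chi|,$$
which is finite for each $z$. Apply Cauchy's estimate to (10), with radii of order $1$, $\lambda$ and $\lambda^{-\sigma}$ in $\theta$, $u$ and $K$. This gives
$$|\dot R_1|\le C\delta(1+\mathsf N)\lambda^{p-1},\qquad |\dot R_2|\le C\delta(1+\mathsf N)\lambda^{p-\sigma-2},$$
and also $|\dot r_1|+|\dot r_2|\le C\delta(1+\mathsf N)$. Because $p>0$, the integral of $\lambda^{p-1}$ is bounded uniformly in $z$. Differentiating (11) now gives $\mathsf N\le C\delta(1+\mathsf N)$. Hence $\mathsf N=O(\delta)$, which proves (8). ∎

By (8), the limit $\Theta_0(q)=\lim_{z\to0}\Theta(z,q)$ exists uniformly. It is therefore holomorphic, and
$$\Theta_0(q_*)=\tau,\qquad |\Theta(z,q)-\Theta_0(q)+z|\le C\delta|z|.\tag{12}$$
When $b,g,\beta$ vanish and $(y,w)$ is real, the last statement of Lemma 1 gives
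$$\Theta_0=\tau_E-it_0,\tag{13}$$
where $t_0(y,w)$ is the nearby turning time. It is odd in $w$.

**Lemma 4.** *On a fixed neighborhood of $q_*$ there are uniformly bounded holomorphic functions $A_m$, for large $m$, with*
$$A_m(q_*)\to A:=\frac{A_0\tau^{-\alpha-1}}{\Gamma(\alpha+1)},$$
*such that $c_m:=i^{-m-1}m^\alpha\Theta_0^{-m}A_m$ satisfies, for real $q$,*
$$f_m=\operatorname{Re}c_m(y,w,b,g,\beta)+\operatorname{Re}c_m(y,w,b,g,-\beta).$$

*Proof.* Let $R=|\tau-\rho e^{2\pi i/3}|>\tau$ and
$$\Delta=\{\operatorname{Im}t\ge0,\ |t|\le R,\ |t-i\tau|\ge\rho\}.$$
By Lemma 1, for small $\rho$ the orbit at $q_*$ is holomorphic on the disc $|t|\le R$ slit along $\pm i[\tau,R]$. Thus, for $q$ near $q_*$, the solution of (7) exists and is bounded for $t$ in and near $\Delta$. Define
$$c_m(q)=\frac1{2\pi i}\int W(1)\,t^{-m-1}dt,$$
where the integral runs along the upper boundary of $\Delta$ from $R$ to $-R$. This defines a holomorphic $A_m$.

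Split Cauchy's integral for $f_m$ into the four quadrants of the $\zeta$-plane. The first contributes $c_m/2$. The others are obtained by conjugation and by $\beta\mapsto-\beta$. This proves the formula for $f_m$.

Let $\mathcal H_h$ consist of the arc $|z|=h$, $|\arg z|\le2\pi/3$, and the two segments $\arg z=\pm2\pi/3$, $h\le|z|\le\rho$. The indentation of our contour is $i(\tau-\mathcal H_\rho)$. We replace it by $i\Theta(\mathcal H_\rho,q)$, adding two connecting segments of length $O(\delta)$. By Lemma 3, we may then deform it to $i\Theta(\mathcal H_{1/m},q)$.

By (12), $|\Theta/\Theta_0|\ge1+c|z|$ on the two segments of $\mathcal H_{1/m}$, and $|\Theta/\Theta_0|\ge1-C/m$ on its arc. On the rest of the contour, $|t/\Theta_0|\ge1+c$. Consequently
$$|\Theta_0^mc_m|\le Cm^\alpha+C\int_{1/m}^\rho h^{-\alpha-1}(1+ch)^{-m}dh\le Cm^\alpha.$$
At $q_*$ we have $\Theta=\tau-z$ and $W(1)=-iA_0z^{-\alpha-1}(1+O(|z|^\sigma))$. Rescaling $z$ by $1/m$ and using Hankel's integral for $1/\Gamma(\alpha+1)$ gives $A_m(q_*)\to A$. ∎

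### 3.4 Averaging over the noise and the initial state

Write $q=(q',\beta)$ and $\Phi=-\log\Theta_0$. The derivative $D_\beta\Phi$ is a complex measure on $(0,1]$. Let $Q\mu(s)=\int\min(s,s')\,\mu(ds')$ be the Brownian covariance operator. By the implicit function theorem, the equations
$$h=2g\,Q\mu,\qquad\mu=D_\beta\Phi(q',h)$$
have a holomorphic solution $h(q')=O(g)$ for $q'$ near $(y_*,0,0,0)$. Define
$$\Psi(q')=\Phi(q',h)-\tfrac12\mu(h)=\Phi(q',0)+g\,\mu(Q\mu)+O(g^2).\tag{14}$$

**Lemma 5.** *For real $(y,w)$ near $(y_*,0)$, up to a uniformly negligible error,*
$$F_m=2\operatorname{Re}F_m^+,\qquad F_m^+=i^{-m-1}n^\alpha e^{n\Psi(y,w,b,g)}\mathcal A_m(y,w).$$
*The amplitudes $\mathcal A_m$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $(y_*,0)$. They satisfy $\tau^{m-n}\mathcal A_m\to A$ as $n\to\infty$ and $(y,w)\to(y_*,0)$.*

*Proof.* If $\gamma=0$, this is Lemma 4. Otherwise fix a small $\delta_1$. By Lemmas 2 and 4 and the symmetry of $\beta$, it suffices to study $\mathbb E[c_m;\|\beta\|_\infty<\delta_1]$.

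For $|\omega|\le2$, put $\mu_\omega=\operatorname{Re}\mu+\omega\operatorname{Im}\mu$ and $h_\omega=2gQ\mu_\omega$. Define
$$G(\omega)=\mathbb E\Big[c_m(q',\beta+h_\omega)\,e^{-n\mu_\omega(\beta)-n\mu_\omega(h_\omega)/2};\ \|\beta\|_\infty<\delta_1\Big]-\mathbb E\big[c_m(q',\beta);\ \|\beta\|_\infty<\delta_1\big].$$
For large $n$ we have $\|h_\omega\|_\infty<\delta_1/2$, so $G$ is holomorphic and $|G|\le e^{Cn}$.

For real $\omega$, the Cameron–Martin formula turns the second expectation into the first, with the cutoff replaced by $\|\beta+h_\omega\|_\infty<\delta_1$. The two cutoffs differ only when $\delta_1/2<\|\beta\|_\infty<2\delta_1$. Hence $|G|\le e^{Cn-cn/g}$ on $[-2,2]$. The two-constants theorem in the upper half-disc gives $|G(i)|\le e^{Cn-c'n/g}$, which is negligible.

At $\omega=i$, the first expectation equals $F_m^+$ with
$$\mathcal A_m=\Big(\frac mn\Big)^\alpha\,\mathbb E\Big[(A_m\Theta_0^{n-m})(q',h+\beta)\;e^{n(\Phi(q',h+\beta)-\Phi(q',h)-\mu(\beta))};\ \|\beta\|_\infty<\delta_1\Big].$$
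The exponent has modulus at most $Cn\|\beta\|_\infty^2=2Cg\|B\|_\infty^2$, and $g\to0$. The $A_m$ are equicontinuous by Cauchy's estimate. The claims follow from the Gaussian tail of $\|B\|_\infty$ and dominated convergence. ∎

*Proof of Theorem 1.* The function $-2\log\tau_E-E$ has a unique maximum, attained at $E=2\nu$, with value
$$S_*=-2\log\tau-2\nu.$$
Let $D$ be a small square centered at $(y_*,0)$. We estimate $I_m$ in three steps.

*Step 1: localization.* We show that the complement of $D$, or of $D\cup(-D)$ in case (P), contributes $O(e^{n(S_*-c)})$. By Lemma 2 and the bound $\int e^{-nH/2}dy\,dw=O(1)$, this holds for the region $H\ge H_1$ if $H_1$ is large.

In case (P), the remaining region lies in a fixed compact set that excludes $(\pm y_*,0)$. By Lemma 1(i), each point of this set admits a radius $R'$ with $-2\log R'-E<S_*$ such that the unperturbed orbits from $(y,\pm w)$ are holomorphic on $|t|\le R'$. For nearby initial states and small $b,g,\beta$, the solution of (7) is then bounded for $|t|\le R'$. Thus $|f_m|\le CR'^{-m}$. A finite cover and Lemma 2 prove the claim.

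In case (M), use the variables $X=e^Y$ and $P=2b_2Y+b_3$. They make (7) a polynomial system, since
$$X'=tXW,\qquad P'=2b_2tW,\qquad V'(Y)=X^2+b_1X+P.$$
On $\{H\le H_1\}$ we have $P(0)=O(n^{-1/2})$ and $H\ge E-o(1)$, and $(X(0),w)$ lies in a fixed compact subset of $\{X\ge0\}$. On $X=0$ the unperturbed orbit is constant. The same covering argument therefore applies. The area of $\{H\le H_1\}$ is $O(\sqrt n)$, which does not affect the estimate.

*Step 2: the square $D$.* By Lemma 5, the product in (6) is, up to negligible terms,
$$2\operatorname{Re}\big[F_n^+(y,-w)F_m^+(y,w)\big]+2\operatorname{Re}\big[\overline{F_n^+(y,-w)}\,F_m^+(y,w)\big].$$
Both brackets extend holomorphically in $(y,w)$. After multiplication by $e^{-nH}$, they have phases $S$ and $\tilde S$ respectively, where
$$S=\Psi(y,-w,b,g)+\Psi(y,w,b,g)-H.$$
At $b=g=0$, equation (13) gives
$$S=-\log(\tau_E^2+t_0^2)-E,\qquad \tilde S=-2\log(\tau_E-it_0)-E.$$
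On $D$ their real parts coincide, with a strict maximum $S_*$ at the center.

At the center, $\partial_w\tilde S=2i/(\tau V_0'(y_*))$. Moving $w$ by a small fixed positive imaginary amount therefore lowers $\operatorname{Re}\tilde S$ throughout $D$. On the sides of this deformation, the real part is already below $S_*-c$. These bounds persist for small $b,g$, so the second bracket contributes $O(e^{n(S_*-c)})$.

The coordinates $(t_0,E)$ preserve area. In them, the Hessian of $-S$ at the center is $\operatorname{diag}(2/\tau^2,1/(2\nu))$ when $b=g=0$. Hence $S$ has a unique nearby complex critical point, holomorphic in $(b,g)$. We define $S_*+\varphi(b,g)$ to be its critical value.

Translate $D$ so that it is centered at this point. The translation tends to zero, so the side terms are $O(e^{n(S_*-c)})$. On the translated square, $\operatorname{Re}S$ decreases quadratically away from the center. Rescaling by $n^{-1/2}$ and using dominated convergence, we find that the contribution of $D$ to $I_m$ is
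$$2\operatorname{Re}\Big[i^{-n-m-2}\,\tau^{n-m}A^2n^{2\alpha}\,\frac{2\pi\tau\sqrt\nu}{n}\,e^{n(S_*+\varphi)}(1+o(1))\Big].$$
By (6), its contribution to $\mathcal M_n$ is $(-1)^nN_ne^{n\varphi}(1+o(1))$. Since $\varphi\to0$, the discarded terms are relatively exponentially small. The expansion (5), the reality of $\varphi(b,0)$ and the signs of the $\kappa_j$ are established in Appendix B. This completes case (M).

*Step 3: the second wall.* In case (P), reflection shows that $-D$ gives the same contribution with $a_j$ replaced by $(-1)^ja_j$. For even $U$, the two contributions are equal.

More generally, suppose that two sets of coefficients share $d,a_0,T,\gamma$ and first differ at index $j$. Integrating $\nabla\varphi$ along the segment between them gives
$$n\big[\varphi(b,g)-\varphi(\tilde b,g)\big]=-\kappa_j\,\frac{a_j-\tilde a_j}{2a_0}\;n\ell_n^{-j}\,(1+o(1)).\tag{15}$$
Here $n\ell_n^{-j}\asymp n^{1-j/d}\to\infty$. If $U$ is not even, our sign convention in (P) therefore makes the contribution of $D$ dominant. This proves (4). ∎

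**Corollary 1.** *Let $U$ belong to (P) or (M), with $T>0$ and $\gamma\ge0$. Then*
$$0<\limsup_{j\to\infty}\ \frac{|M_j|^{1/j}}{j^{1+\nu}}<\infty.$$
*The Taylor series of $k$ at zero has radius of convergence zero, and $k$ differs from every $g_m$ on every interval $[0,t_1]$. If $\gamma>0$, then $(-1)^nM_{2n}$ changes sign infinitely often.*

*Proof.* By (4), $|\mathcal M_n|^{1/2n}\asymp n^{1+\nu}$. This gives the growth statement and the divergence. The claim about $g_m$ follows because $g_m$ is entire. If $\gamma>0$, the phase $n\operatorname{Im}\varphi\sim-\kappa_0ng$ tends to $-\infty$. Its increments tend to zero, because $\varphi$, $nb'(n)$ and $ng'(n)$ do. Taking real parts in (4) proves the last claim. ∎

## 4 Nonlinear examples

### 4.1 Polynomial potentials

Equation (15) shows that each coefficient of the potential first appears in $\log|\mathcal M_n|$ at its own power of $n$. This leads to a consistency theorem. Call a polynomial *confining* if it has even degree at least two and a positive leading coefficient.

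**Theorem 2.** *For every $d$ there is an integer $m(d)$ with the following property. Consider two models (1) with confining polynomial potentials of degree at most $d$, arbitrary positive temperatures, and arbitrary nonnegative frictions. The fitting equations (3) with $m=m(d)$ hold if and only if $\tilde T=T$, $\tilde\gamma=\gamma$, and the potentials are equivalent.*

*Proof.* The "if" part was noted in Section 2. For the converse, the first two equations give $\tilde T=T$ and $\tilde\gamma=\gamma$.

Suppose first that $M_j=\tilde M_j$ for all $j$. For a quadratic potential, $M_j$ grows at most exponentially. By Corollary 1, either both potentials are quadratic or neither is. In the first case, $M_2=\gamma^2-U''$ proves equivalence.

In the second case, normalize both potentials as in (P). By (4),
$$\log(|M_{2n}|+|M_{2n+1}|)=2\log n!+2n\log\frac{(nT)^\nu(2a_0)^{1/2-\nu}}{\tau}-2\nu n+n\operatorname{Re}\varphi+O(\log n).$$
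Here $n\operatorname{Re}\varphi=o(n)$. The terms of order $n\log n$ determine $\nu$, and hence the degree. The terms of order $n$ then determine $a_0$. It follows that
$$n\operatorname{Re}[\varphi(b,g)-\varphi(\tilde b,g)]=O(\log n).$$
By (15), no coefficient can differ.

It remains to pass to finitely many statistics. For a potential of degree $d'$, integration by parts gives
$$\mathbb E[x^lU'(x)]=lT\,\mathbb E[x^{l-1}],\qquad l\ge0.$$
Hence each $M_j$ is a fixed polynomial in finitely many variables: the coefficients of $U$, the quantities $a_0^{-1},\gamma,T,T^{-1}$, and the moments $\mathbb E[x^l]$ with $l\le d'-2$.

For a given pair of degrees, all the differences $M_j-\tilde M_j$ therefore lie in one polynomial ring. By Hilbert's basis theorem, finitely many of them generate the ideal generated by all of them. If those differences vanish, so do the rest. Taking the largest index over the finitely many pairs of degrees gives $m(d)$. ∎

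The first part of the proof uses only the logarithms of the statistics. Thus, when $T$ and $\gamma$ are known, a potential in (P) is determined by any tail of $(|M_j|)$, even if each term is known only up to a factor between $j^{-C}$ and $j^C$.

The restriction on the potential cannot be replaced by smoothness. Averaging $vL^jv$ over $v$ shows that $ZM_j$ is the integral of $e^{-U/T}$ times a polynomial in the derivatives of $U$. Moving a smooth bump within an interval on which $U$ is otherwise constant therefore changes none of the $M_j$.

### 4.2 The Morse potential

For the Langevin example of [1], the leading constants are elementary.

**Proposition 1.** *In case (M), for every $T>0$ and $\gamma\ge0$,*
$$\mathcal M_n=(-1)^n(n!)^3\Big(\frac{8a^2T}{\pi^2}\Big)^n\exp\bigg\{\Big(\frac4\pi\sqrt{\frac\epsilon T}-i\,\frac{\sqrt2\,(\pi^2-6)}{6\pi}\,\frac{\gamma}{a\sqrt T}\Big)\sqrt n+O(\log^2n)\bigg\}.$$
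*If two models in class (M) satisfy (3) for all $m$, they have the same $T,\gamma,a$ and $\epsilon$.*

*Proof.* Here $\tau=\pi/(2\sqrt2)$, and Stirling's formula gives $N_n\asymp(n!)^3(8a^2T/\pi^2)^n$. Appendix B gives $\kappa_1=1/\tau$ and $\kappa_0=\sqrt2(\pi^2-6)/(6\pi)$. Since $b_1,g=O(n^{-1/2})$ and $b_2,b_3,b_4=O(n^{-1}\log^2n)$, the formula follows from (4) and (5).

The first two fitting equations determine $T$ and $\gamma$. The terms of orders $n$ and $\sqrt n$ in $\log(|M_{2n}|+|M_{2n+1}|)$ then determine $a$ and $\epsilon$. ∎

## 5 Concluding discussion

For the potentials considered here, the statistic of order $2n$ is governed by collisions with the wall at energy approximately $2\nu nT$. These events are exponentially rare at equilibrium. They make the short-time series diverge, and they suggest a reason why high-order statistics are hard to estimate from data, as was observed in [1]. They also encode the shape of the wall accurately enough to identify every confining polynomial potential.

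Several questions remain open. Theorem 2 concerns exact statistics, and its proof gives neither a value of $m(d)$ nor a bound on the effect of sampling error. Corollary 1 excludes exactness of $g_m$, but it does not decide whether $g_m$ converges to $k$. Finally, the argument uses one degree of freedom to locate the dominant singularity. An extension to several particles, or to the triad model of [1], would first require the analogue of Lemma 1.

## Appendix A: The frictionless motion in complex time

We prove Lemma 1.

*Part (i).* In case (M),
$$e^{y(t)}=\frac{\sqrt{2E}}{\cosh(\sqrt{2E}\,(t-t_0))},$$
and the claim is immediate.

In case (P), scaling reduces the claim to $E=1/2$. By the Schwarz–Christoffel formula, $t=\int_0^y(1-z^d)^{-1/2}dz$ maps the sector $0<\arg y<\pi/d$ onto a right triangle. Its vertices are $0$, $t_*$ and $t_*+i\tau_{1/2}$, where $t_*$ is the quarter period. They are the images of $0$, $1$ and $\infty$.

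By reflection, $y(t)$ is holomorphic on a closed regular $d$-gon centered at zero, except at its vertices. This polygon contains the rectangle with corners $\pm t_*\pm i\tau_{1/2}$, and those corners are the only vertices in the rectangle. The relation $y(t+2t_*)=-y(t)$ extends the conclusion to the strip.

*Part (ii).* For the system $\dot Y=\Pi$, $\dot\Pi=V_0'(Y)$ with $\Pi>0$, the quantity $K=\Pi^2-2V_0(Y)$ is conserved. On the right wall, the time remaining until blow-up is
$$u=\int_Y^\infty\frac{dz}{\sqrt{2V_0(z)+K}}.\tag{16}$$

In case (P), this equals $\alpha Y^{-1/\alpha}$ times a holomorphic function of $KY^{-d}$ with value $1$ at zero. Since $d\alpha=\sigma$, inversion gives
$$Y=(\alpha/u)^\alpha f(Ku^\sigma),$$
with $f$ holomorphic near zero and $f(0)=1$. In case (M), inversion gives $e^Y=\sqrt K/\sinh(\sqrt K\,u)$.

These formulas and $\Pi=-\partial_uY$ define the chart on $\mathcal C$. Its Jacobian is
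$$Y_u\Pi_K-Y_K\Pi_u=-\tfrac12\,\partial_K\big(\Pi^2-2V_0(Y)\big)=-\tfrac12.$$
Hence $u_Y=-2\Pi_K$ and $u_\Pi=2Y_K$, and the stated bounds follow by differentiation. Finally, along $t=t_0+i\theta$, the pair $(y,iw)$ solves this system with $K=-2E$ and $u=\tau_E-\theta$. Analytic continuation proves the last assertion. ∎

## Appendix B: The computation of the constants $\kappa_j$

*The potential.* Let $g=0$ and let $b$ be real and small. The phase $S$ is even in $w$, so its critical point has $w=0$. For real $y$, $w=0$ and $\beta=0$, the construction of Lemma 3 is real when $z>0$, and $Y(1)\to\infty$ as $z\to0$. Thus $\Theta_0$ is the blow-up time from rest,
$$\Theta_0=\int_E^\infty\frac{X_b'(e)}{\sqrt{2(e-E)}}\,de,\qquad E=V(y),$$
where $X_b$ is the inverse function of $V$ on the right wall.

It follows that $S_*+\varphi(b,0)$ is the critical value of $-2\log\Theta_0-E$, which is real. At $b=0$ we have $\partial_{b_j}X_b=-(\psi_j/V_0')\circ X_0$. Differentiating at the critical point gives
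$$\kappa_j=-\frac2\tau\int_{y_*}^\infty\Big(\frac{\psi_j}{V_0'}\Big)'\frac{dy}{\sqrt{2V_0-4\nu}}.$$
In case (P), $\psi_j/V_0'=(2/d)y^{1-j}$ is strictly decreasing for $j\ge2$, so $\kappa_j>0$. In case (M),
$$\kappa_1=\frac2\tau\int_{\sqrt2}^\infty\frac{dX}{X^2\sqrt{X^2-2}}=\frac1\tau.$$

*The friction.* The remaining time $u(Y,\Pi)$ extends analytically along the whole unperturbed orbit for $0\le s<1$. To first order, $r_1$ in (11) is the integral over $[0,s_0]$ of the same expression that defines $R_1$. The map (11) has size and Lipschitz constant $O(\delta)$, so evaluating it on the unperturbed orbit causes an error $O(\delta^2)$, uniformly in $z$.

Letting $z\to0$, we obtain the first variation in $(g,\beta)$ at $q_*$:
$$\Theta_0-\tau=\tau\int_0^1\big(i\zeta\,u_Y\beta-ig\,\Pi u_\Pi\big)\,ds+O(\delta^2),\qquad\zeta^2=i\tau.$$
Thus $\partial_g\Phi=i\int_0^1\Pi u_\Pi\,ds$ and $\mu(ds)=-i\zeta u_Y\,ds$.

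Differentiating $\Pi u_Y+V_0'u_\Pi=-1$ in $\Pi$ gives $\frac d{ds}u_\Pi=-\tau u_Y$. Since $u_\Pi$ vanishes at $s=1$,
$$\mu(Q\mu)=\int_0^1\mu([s,1])^2\,ds=-\frac i\tau\int_0^1u_\Pi^2\,ds.$$
By (14), $\partial_g\varphi(0,0)=2\partial_g\Psi=-i\kappa_0$, where
$$\kappa_0=2\int_0^1\Big(\frac{u_\Pi^2}{\tau}-\Pi u_\Pi\Big)ds.$$
For $0<s<1$ we have $\Pi>0$, and (16) gives $u_\Pi<0$. Hence $\kappa_0>0$.

In case (M), put $\phi=\sqrt2\,u=\frac\pi2(1-s)$. Then $\Pi=\sqrt2\cot\phi$ and $u_\Pi=-\frac12(1-\phi\cot\phi)$. The integrals
$$\int_0^{\pi/2}(1-\phi\cot\phi)^2d\phi=\frac\pi2-\frac{\pi^3}{24},\qquad\int_0^{\pi/2}(1-\phi\cot\phi)\cot\phi\,d\phi=\frac{\pi^2}8-1$$
give $\kappa_0=\sqrt2\,(\pi^2-6)/(6\pi)$.
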